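\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{observation}{Observation}
\newtheorem*{dold}{Dold's theorem}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}

\title{Envy-freeness up to $O(\log n)$ items:\\
Adding and removing resources for any number of agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Aleksandrov showed that agents with identical general valuations admit an allocation that is Pareto-optimal (PO) and EFX$^{\pm}$, a property that eliminates envy by removing an item from the envied bundle or adding one to it. We drop the assumption of identical valuations, at the price of changing several items. Let $k=12\lceil\log_2 n\rceil$. For any $n\geq 2$ agents with arbitrary valuations over $m$ items, we prove that there is a complete allocation in which each envy disappears once at most $k$ items are removed from the envied bundle and at most $k$ items, taken from any bundles, are added to it. There is also a complete allocation in which it suffices to remove at most $k$ items from each of the two bundles compared. To our knowledge, bounds independent of $m$ were known for arbitrary valuations only when $n$ is a prime power. Neither PO nor EFX$^{\pm}$ can be guaranteed together with such a bound, even for two identical agents.
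\end{abstract}

\section{Introduction}\label{sec:intro}

We consider the division of $m$ indivisible items among $n$ agents whose valuations are \emph{general}: each agent assigns an arbitrary real number to each bundle. An item may thus improve one bundle and spoil another, and agents may disagree about which is the case. All items must be allocated. Envy is then unavoidable, and we ask how many items have to be added or removed to make it disappear.

Aleksandrov \cite{aleksandrov} proposed to make these changes in the envied bundle, by removing a good from it or adding a bad to it. He called the resulting properties EF1$^{\pm}$ and EFX$^{\pm}$. His main existence theorem states that, for any number of agents with \emph{identical} general valuations, the leximin solution is EFX$^{\pm}$ and Pareto-optimal (PO). For general valuations that differ, his positive results concern two agents.

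Later guarantees for general valuations rest on topological theorems about dividing a segment. Unless the valuations are restricted, these theorems need $n$ to be a prime power. Already for six agents with arbitrary valuations, we know of no earlier bound on the number of added or removed items that is independent of $m$.

We prove such a bound for every $n$. It is enough to remove $12\lceil\log_2 n\rceil$ items from the envied bundle and to add as many to it. The same bound holds in the more traditional form, where items are removed from both bundles and none is added.

Our theorems cover all valuations, but they do not contain Aleksandrov's theorem as a special case. They change more than one item, the added items may come from any bundle, and they promise neither PO nor EFX$^{\pm}$. We show that the last two losses are unavoidable.

\section{Motivation}\label{sec:mot}

Besides allowing different valuations, there is a second reason to count the items that eliminate envy. EFX$^{\pm}$ only tests items whose transfer would benefit the envious agent, and there may be none.

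\begin{example}\label{exp:mot}
Two lecturers share three morning classes and two evening classes. Both like their classes concentrated at one end of the day, preferably the morning. A bundle with $D$ more morning than evening classes is worth $5D$ if $D\geq 0$ and $-D$ otherwise. Give the evening classes to one lecturer and the morning classes to the other. Their values are $2$ and $15$. No transfer of a class helps the first lecturer, so this allocation is EFX$^{\pm}$. Yet the envied bundle is still worth $10$ after any one class is added or removed.
\end{example}

With more classes, the number of changes needed in this example grows linearly. The properties that we study cannot hold in this empty way: every envy must actually be eliminated.

\section{Our contributions}\label{sec:con}

We write EF$[k,k]$ when removing at most $k$ items from each of the two bundles eliminates envy. We write EF$[k,k]^{\pm}$ when removing at most $k$ items from the envied bundle and adding at most $k$ items to it does so. Table~\ref{tab:results} summarises the results.

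\begin{itemize}
\item For every $k$, each of the two properties can be incompatible with PO and with EFX$^{\pm}$, even for two identical agents (Theorem~\ref{thm:incomp}).
\item For any $d$ general valuations and any $n$, the items can be split into $n$ bundles that all $d$ valuations find equal up to removing $2d+2$ items from each (Theorem~\ref{thm:consensus}).
\item For any $n$ agents with general valuations and $k=12\lceil\log_2 n\rceil$, an EF$[k,k]$ allocation exists (Theorem~\ref{thm:main}), and so does an EF$[k,k]^{\pm}$ allocation (Theorem~\ref{thm:pm}).
\end{itemize}

\begin{table}[h]
\centering\small
\begin{tabular}{|l|c|c|l|}
\hline
property & agents & valuations & existence\\ \hline
EFX$^{\pm}$ \& PO & any $n$ & identical & $\checkmark$ \cite{aleksandrov}\\ \hline
EF$[k,k]$ or EF$[k,k]^{\pm}$, with PO & $2$ & identical & $\times$ (Thm~\ref{thm:incomp})\\
EF$[k,k]$ or EF$[k,k]^{\pm}$, with EFX$^{\pm}$ & $2$ & identical & $\times$ (Thm~\ref{thm:incomp})\\ \hline
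EF$[2n,2n]$ & any $n$ & general & $\checkmark$ (Cor~\ref{cor:linear})\\
EF$[k,k]$, $k=12\lceil\log_2 n\rceil$ & any $n$ & general & $\checkmark$ (Thm~\ref{thm:main})\\
EF$[k,k]^{\pm}$, $k=12\lceil\log_2 n\rceil$ & any $n$ & general & $\checkmark$ (Thm~\ref{thm:pm})\\ \hline
\end{tabular}
\caption{$\checkmark$: always exists; $\times$: may fail to exist, for each fixed $k$.}
\label{tab:results}
\end{table}

The usual topological proofs exploit the symmetries of the $n$ bundles, which is where prime powers enter. We instead let the allocation change over time. Shifting time and relabelling the bundles then gives a symmetry of order $p$, for a large prime $p$ that is unrelated to $n$. Solving $O(p)$ equations costs $O(p)+m$ transfers of items. These are spread over $p$ units of time, so the dependence on $m$ disappears.

\section{Related work}\label{sec:rel}

Allocations that are envy-free up to one removed item (EF1) exist for two agents with general valuations \cite{berczi}. For any number of agents, they exist with doubly monotone valuations \cite{bsv}, with identical trilean valuations \cite{bkpr}, with identical non-negative or non-positive valuations \cite{hosseini}, and with Boolean valuations (see \cite{shah}). Shah and Verma \cite{shah} list the case of arbitrary valuations as open. Bil\`o, Loebl and Vinci \cite{blv} obtained EF$[1,1]$ for any $n$ when all valuations are non-negative, or all are non-positive. Barman and Verma \cite{barman} studied, for additive valuations, adding an item to or removing an item from the envious agent's own bundle.

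Avvakumov and Karasev proved that a segment has an envy-free division, with no sign condition, when $n$ is a prime power \cite{akdegree}, and for every $n$ when the valuations are identical \cite{akequi}. Rounding such divisions gives a constant number of items in these two cases. Dupr\'e la Tour and Igarashi \cite{dlti} obtain EF$[1,1]$ in both. Dupr\'e la Tour and Fujii \cite{dltf} bound the discrepancy of non-additive functions with bounded marginals, again for a prime-power number of bundles. We quote these last two results from memory and do not use them. In the cases just listed, the known bounds are better than ours. Our contribution is to need no condition on either $n$ or the valuations.

Several ingredients of our proofs have earlier sources. Spaces of step functions with few cuts come from necklace splitting \cite{alon}. Sabok \cite{sabok} applied a Borsuk--Ulam theorem for a large auxiliary prime in topological dynamics, and Tsukamoto, Tsutaya and Yoshinaga \cite{tty} studied the shift on $p$-periodic points by equivariant topology. Enforcing a constraint by equalising one extra function is the method of Blagojevi\'c, Frick and Ziegler \cite{bfz}. Passing from balanced demands to a matching follows Gale \cite{gale}. To our knowledge, the timetables of Section~\ref{sec:time} and the balancing argument in Theorem~\ref{thm:main} are new.

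\section{Formal preliminaries}\label{sec:pre}

\subsection{Model}

There are $n\geq 2$ agents and $m\geq 1$ items, forming the sets $[n]$ and $[m]$. Agent $i$ has a valuation $v_i:2^{[m]}\to\R$. We assume nothing about it, not even $v_i(\emptyset)=0$. An \emph{allocation} $A=(A_1,\ldots,A_n)$ is a partition of $[m]$ into $n$ possibly empty bundles.

For $w\in[0,1]^m$, let $V_i(w)$ be the expected value under $v_i$ of a random bundle that contains each item $o$ independently with probability $w(o)$. The function $V_i$ is continuous. We call $w$ an \emph{$r$-trimming} of a bundle $C$ if $w$ vanishes outside $C$ and $w(o)<1$ holds for at most $r$ items $o\in C$.

\begin{observation}\label{obs:trim}
If $w$ is an $r$-trimming of $C$, then for each $i$ there are $S,T\subseteq C$ of size at most $r$ with $v_i(C\setminus S)\geq V_i(w)\geq v_i(C\setminus T)$.
\end{observation}

\begin{proof}
Every bundle that occurs with positive probability is $C$ with at most $r$ items removed. Take a best one and a worst one.
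\end{proof}

\subsection{Axiomatic properties}

\begin{definition}[EFX$^{\pm}$ \cite{aleksandrov}]
An allocation $A$ is EFX$^{\pm}$ if the following hold whenever $v_i(A_i)<v_i(A_j)$. Each $o\in A_j$ with $v_i(A_i\cup\{o\})>v_i(A_i)$ satisfies $v_i(A_i)\geq v_i(A_j\setminus\{o\})$. Each $o\in A_i$ with $v_i(A_i\setminus\{o\})>v_i(A_i)$ satisfies $v_i(A_i)\geq v_i(A_j\cup\{o\})$.
\end{definition}

\begin{definition}[{EF$[k,k]$}]
An allocation $A$ is EF$[k,k]$ if, for all $i\neq j$, there are $S\subseteq A_i$ and $T\subseteq A_j$ of size at most $k$ with $v_i(A_i\setminus S)\geq v_i(A_j\setminus T)$.
\end{definition}

\begin{definition}[{EF$[k,k]^{\pm}$}]
An allocation $A$ is EF$[k,k]^{\pm}$ if, for all $i\neq j$, there are $S\subseteq[m]$ and $T\subseteq A_j$ of size at most $k$ with $v_i(A_i)\geq v_i((A_j\setminus T)\cup S)$.
\end{definition}

An allocation is PO if no other allocation is at least as good for all agents and strictly better for one.

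\subsection{The topological tool}

Write $\Z_p=\Z/p\Z$. A non-empty space is \emph{$N$-connected} if every continuous map into it from a sphere of dimension at most $N$ is null-homotopic. A map between spaces with $\Z_p$-actions is \emph{equivariant} if it commutes with the actions. We use the following form of a theorem of Dold \cite{dold}; see also \cite[Section~6.2]{matousek}.

\begin{dold}
Let $p$ be a prime, and let $\Z_p$ act continuously on an $(N-1)$-connected space $X$. Let $\Z_p$ act linearly on a real vector space $U$ of dimension at most $N$, with no non-zero fixed vector. Then every continuous equivariant map $X\to U$ has a zero.
\end{dold}

On $p$-periodic sequences $(z_s)_{s\in\Z}$, the generator of $\Z_p$ always acts by the shift $(z_s)\mapsto(z_{s+1})$. We let $W$ be the space of real $p$-periodic sequences with mean zero. It has dimension $p-1$ and no non-zero fixed vector.

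\section{EFX$^{\pm}$ and PO: identical general valuations}\label{sec:incomp}

We begin with what cannot be retained from Aleksandrov's theorem. The instance is a larger version of Example~\ref{exp:mot}.

\begin{theorem}\label{thm:incomp}
For every $k\geq 1$, there is a problem with two agents, $4k+1$ items and identical valuations in which every allocation that is PO or EFX$^{\pm}$ violates both EF$[k,k]$ and EF$[k,k]^{\pm}$.
\end{theorem}

\begin{proof}
Split the $m=4k+1$ items into sets $M$ and $E$ with $|M|=2k+1$ and $|E|=2k$. Put $D(B)=|B\cap M|-|B\cap E|$. Let $v(B)=mD(B)$ if $D(B)\geq 0$, and $v(B)=-D(B)$ otherwise.

In any allocation $D(A_1)+D(A_2)=1$. Up to swapping the agents, we thus have $D(A_1)=-e$ and $D(A_2)=e+1$ with $0\leq e\leq 2k$. The values are $e$ and $m(e+1)$, so agent 1 envies agent 2.

If $A\neq(E,M)$, we can move an item of $E$ from $A_2$ to $A_1$, or an item of $M$ from $A_1$ to $A_2$. The values become $e+1$ and $m(e+2)$. This is a Pareto improvement, and the moved item also violates EFX$^{\pm}$.

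It remains to consider $A=(E,M)$. Each subset of $E$ is worth at most $2k$. Each bundle that differs from $M$ in at most $2k$ items has $D\geq 1$, and so is worth at least $m>2k$. Hence $A$ is neither EF$[k,k]$ nor EF$[k,k]^{\pm}$.
\end{proof}

\section{Timetables: any number of bundles}\label{sec:time}

This section does not involve valuations. We label the $n$ bundles by the elements of $\Z_n$, which we call \emph{slots}. For an integer $s$, ``slot $s$'' means slot $s\bmod n$. Fix a prime $p$.

\subsection{The space of timetables}

A \emph{timetable} $y=(y_o)_{o\in[m]}$ consists of right-continuous step functions $y_o:\R\to\Z_n$, with finitely many jumps in each bounded interval, such that
\begin{equation}\label{eq:twist}
y_o(\tau+p)=y_o(\tau)+p \pmod n\qquad\text{for all }\tau\in\R.
\end{equation}
Slot $y_o(\tau)$ \emph{holds} item $o$ at time $\tau$. A jump of $y_o$ is a \emph{transfer} of $o$. By \eqref{eq:twist}, a timetable is determined by its restriction to $[0,p)$, and this restriction can be any $m$-tuple of right-continuous step functions.

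Let $c(y)$ be the total number of transfers in $[0,p)$. The distance between $y$ and $y'$ is the sum over $o$ of the measure of $\{\tau\in[0,p):y_o(\tau)\neq y'_o(\tau)\}$. Define
\[
(\sigma y)_o(\tau)=y_o(\tau+1)-1 .
\]
Then $\sigma y$ is a timetable, and $\sigma^p y=y$ by \eqref{eq:twist}. The transfer times are $p$-periodic, and so are the times at which two timetables disagree. Hence $\sigma$ preserves $c$ and the distance. It therefore defines a continuous action of $\Z_p$ on
\[
X_K=\{y: c(y)\leq K\}.
\]

\begin{lemma}\label{lem:conn}
For every integer $N\geq 1$, the space $X_{N+m}$ is $(N-1)$-connected.
\end{lemma}

\begin{proof}
Let $\ell(y)$ be the number of transfers in the open interval $(0,p)$, and let $Y_K=\{y:\ell(y)\leq K\}$. Each item is transferred at most once at time $0$, so $\ell\leq c\leq\ell+m$. Thus $Y_N\subseteq X_{N+m}\subseteq Y_{N+m}$.

\emph{Cells.} The \emph{pattern} of $y$ lists, for each item, the slots that successively hold it during $[0,p)$. Fix a pattern in which item $o$ has $\ell_o$ transfers in $(0,p)$. Choosing times $0\leq\tau_{o,1}\leq\cdots\leq\tau_{o,\ell_o}\leq p$ for these transfers defines a continuous map from a product of simplices, of dimension $\sum_o\ell_o$, to the space of timetables. It sends the interior bijectively onto the timetables with this pattern. It sends the boundary to timetables with smaller $\ell$. These maps make $Y_K$ a finite CW complex, whose $j$-skeleton is $Y_j$ for $j\leq K$.

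The pattern determines which items are transferred at time $0$, so $c$ is constant on each open cell. On the boundary of the cell, transfer times merge modulo $p$ and transfers may cancel, so $c$ does not increase. Hence $X_{N+m}$ is a subcomplex of $Y_{N+m}$.

\emph{Contraction.} The inclusion $Y_j\to Y_{j+1}$ is null-homotopic. To see this, overwrite $y_1$ by slot $0$ on $[0,\theta)$, extend by \eqref{eq:twist}, and let $\theta$ run from $0$ to $p$. This is continuous in $(y,\theta)$ and increases $\ell$ by at most one. At the end, item 1 has no transfer in $(0,p)$. Repeating this for items $2,\ldots,m$ in turn contracts $Y_j$ to a point within $Y_{j+1}$.

Now take a map from a sphere of dimension $j\leq N-1$ into $X_{N+m}$. By cellular approximation \cite[Theorem~4.8]{hatcher}, it is homotopic within $X_{N+m}$ to a map into $Y_j$. That map is null-homotopic within $Y_{j+1}\subseteq Y_N\subseteq X_{N+m}$.
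\end{proof}

\subsection{From timetables to allocations}

Let $\Omega$ be the space of $p$-periodic sequences $w=(w_s)_{s\in\Z}$ with $w_s\in[0,1]^m$. The next lemma solves shift-equivariant equations in $\Omega$, by a sequence in which every short stretch of terms is close to a single allocation.

\begin{lemma}\label{lem:key}
Let $R,d\geq 1$ be integers, let $r=2R(d+1)$, and let $p>2Rm$ be a prime. Let $\Z_p$ act linearly, with no non-zero fixed vector, on a real vector space $U$ of dimension at most $dp$. Let $\Phi:\Omega\to U$ be continuous and equivariant. Then some $w\in\Omega$ satisfies $\Phi(w)=0$ and has the following property. For every $t\in\Z$, there is a partition $(C_a)_{a\in\Z_n}$ of $[m]$ such that
\[
w_s\text{ is an $r$-trimming of }C_{s\bmod n}\qquad\text{for }s=t,\ldots,t+Rn-1 .
\]
\end{lemma}

\begin{proof}
For $s\in\Z$, we call the time interval $[s,s+Rn)$ \emph{turn $s$}. Given a timetable $y$, let $b_s(o)\in[0,Rn]$ be the amount of time during turn $s$ for which slot $s$ holds item $o$. This depends continuously on $y$. By \eqref{eq:twist} we have $b_{s+p}=b_s$, and replacing $y$ by $\sigma y$ replaces $b_s$ by $b_{s+1}$. We say that $o$ is \emph{unsettled} in turn $s$ if $0<b_s(o)<Rn$. Put
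\begin{align*}
w_s(o)&=\max\{0,\;1-2(Rn-b_s(o))\},\\
\psi_s&=\sum_{H\subseteq[m],\,|H|=r+1}\ \prod_{o\in H}b_s(o)\,(Rn-b_s(o)).
\end{align*}
Note that $\psi_s=0$ if and only if at most $r$ items are unsettled in turn $s$.

\emph{Step 1: solving the equations.} Let $N=(d+1)p$, and let $\bar\psi$ be the mean of the sequence $(\psi_s)$. The map
\[
X_{N+m}\to U\oplus W,\qquad y\mapsto\bigl(\Phi(w),\,(\psi_s-\bar\psi)_s\bigr)
\]
is continuous and equivariant, and its target has dimension at most $N$. By Lemma~\ref{lem:conn} and Dold's theorem, it has a zero. Fix such a timetable $y$. Then $\Phi(w)=0$, all $\psi_s$ are equal, and $c(y)\leq N+m$.

\emph{Step 2: every turn has at most $r$ unsettled items.} We count the pairs $(s,o)$, with $s$ taken modulo $p$, such that $o$ is unsettled in turn $s$. For such a pair, $o$ is transferred into or out of slot $s$ at some time $\tau\in(s,s+Rn)$. By \eqref{eq:twist}, this remains true when $s$ and $\tau$ are translated by the same multiple of $p$. We may thus take $\tau\in[0,p)$, and we charge the pair to this transfer.

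A transfer at time $\tau$ involves two slots. The interval $(\tau-Rn,\tau)$ contains at most $R$ integers from each residue class modulo $n$. So each transfer is charged at most $2R$ times, and the number of pairs is at most
\[
2R(N+m)=rp+2Rm<(r+1)p .
\]
Hence some turn $s$ has at most $r$ unsettled items, that is, $\psi_s=0$. As all $\psi_s$ are equal, the same holds for every turn.

\emph{Step 3: the partition.} Fix $t\in\Z$. The turns $t,\ldots,t+Rn-1$ all contain the unit interval $J=[t+Rn-1,\,t+Rn)$. Assign each item to a slot that holds it for the largest share of $J$, and let $C_a$ be the set of items assigned to slot $a$.

Let $s$ be one of these turns. If $w_s(o)>0$, then slot $s$ holds $o$ throughout turn $s$ except for a time less than $1/2$. So it holds $o$ for more than half of $J$, and $o\in C_{s\bmod n}$. Conversely, if $o\in C_{s\bmod n}$, then $b_s(o)>0$. Thus either $w_s(o)=1$ or $o$ is unsettled in turn $s$. By Step 2, $w_s$ is an $r$-trimming of $C_{s\bmod n}$.
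\end{proof}

\section{EF$[k,k]$: general valuations}\label{sec:efkk}

\subsection{Few valuations: consensus}

Our first application equalises each valuation separately. The resulting bound depends neither on $m$ nor on the number of bundles.

\begin{theorem}\label{thm:consensus}
For any $d\geq 1$ general valuations $v_1,\ldots,v_d$ and any $n\geq 2$, there is a partition $(C_a)_{a\in\Z_n}$ of $[m]$ with the following property. For all $i\in[d]$ and $a,b\in\Z_n$, there are $S\subseteq C_a$ and $T\subseteq C_b$ of size at most $2d+2$ with $v_i(C_a\setminus S)\geq v_i(C_b\setminus T)$.
\end{theorem}

\begin{proof}
Take a prime $p>2m$. Let the $i$th component of $\Phi:\Omega\to W^d$ be the sequence $(V_i(w_s))_s$ minus its mean. Apply Lemma~\ref{lem:key} with $R=1$ and $t=0$. Then $V_i(w_s)$ does not depend on $s$, and $w_s$ is a $(2d+2)$-trimming of $C_s$ for $s=0,\ldots,n-1$. The claim follows from Observation~\ref{obs:trim}.
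\end{proof}

\begin{corollary}\label{cor:linear}
With any $n\geq 2$ agents and general valuations, an EF$[2n,2n]$ allocation exists.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:consensus} to $v_1,\ldots,v_{n-1}$. Let agent $n$ take a favourite bundle, and hand out the other bundles arbitrarily.
\end{proof}

\subsection{Many valuations: a logarithmic bound}

We now come to the main result. Consensus costs one equation per agent and turn. For envy-freeness, we can do with five equations per turn in total. We ask that all turns be equally in demand, and that no agent's demand oscillate slowly over time. After averaging over $O(n\log n)$ consecutive turns, the demands are then so nearly balanced that Hall's theorem applies.

\begin{theorem}\label{thm:main}
With any $n\geq 2$ agents and general valuations, an EF$[k,k]$ allocation exists for $k=12\lceil\log_2 n\rceil$.
\end{theorem}

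\begin{proof}
Let $R=\lceil\log_2 n\rceil$, and take a prime $p>2Rm$. Note that $p$ is odd. Fix $\delta>0$ such that any two different values of the same $v_i$ differ by at least $\delta$.

\emph{Step 1: demands.} For $w\in\Omega$, an agent $i$ and $s\in\Z$, put
\[
f_i(s)=\max\Bigl\{0,\;V_i(w_s)-\max_{s'}V_i(w_{s'})+\delta\Bigr\},
\qquad
g_i(s)=\frac{p\,f_i(s)}{\sum_{s'=0}^{p-1}f_i(s')} .
\]
The denominator is at least $\delta$. So the \emph{demand} $g_i$ is a non-negative $p$-periodic sequence with mean $1$, which depends continuously and equivariantly on $w$. Moreover,
\begin{equation}\label{eq:fav}
g_i(s)>0\quad\Longrightarrow\quad V_i(w_s)>V_i(w_{s'})-\delta\ \text{ for all }s'\in\Z .
\end{equation}

\emph{Step 2: the equations.} For a $p$-periodic sequence $z$ and an integer $q$ with $|q|<p/2$, write $\hat z(q)=\frac1p\sum_{s=0}^{p-1}z(s)\exp(-2\pi\mathrm{i}qs/p)$. Let $\Lambda$ be the set of these $q$ with $0<|q|<2p/n$. Let $L$ be the space of real $p$-periodic sequences whose Fourier coefficients vanish outside $\Lambda$. As $\Lambda=-\Lambda$, this is a shift-invariant subspace of $W$ of real dimension $|\Lambda|\leq 4p/n$. The orthogonal projection $\Pi$ onto $L$ commutes with the shift. Define
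\[
\Phi(w)=\Bigl(\sum_{i=1}^n g_i-n,\ \Pi g_1,\ \ldots,\ \Pi g_n\Bigr)\in W\oplus L^n .
\]
The target has dimension at most $5p$. We apply Lemma~\ref{lem:key} with $d=5$, so that $r=12R=k$. The resulting $w$ satisfies
\begin{equation}\label{eq:balance}
\sum_{i=1}^n g_i(s)=n\ \text{ for all }s,
\qquad
\hat g_i(q)=0\ \text{ for all }i\in[n]\text{ and }q\in\Lambda .
\end{equation}

\emph{Step 3: a stretch in which all agents demand almost equally.} Let $\varphi(h)$ be the probability that the sum of $R$ independent uniform elements of $\{0,\ldots,n-1\}$ equals $h$. Then $\varphi$ is supported in $\{0,\ldots,Rn-1\}$, and it gives mass exactly $1/n$ to each residue class modulo $n$. Put
\[
\varepsilon_i(t)=\sum_h\varphi(h)\,g_i(t+h)-1 .
\]
We have $\hat\varepsilon_i(0)=0$. For $q\neq 0$, we have $\hat\varepsilon_i(q)=\chi(q)^R\,\hat g_i(q)$, where
\[
\chi(q)=\frac1n\sum_{h=0}^{n-1}\exp(2\pi\mathrm{i}qh/p).
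\]
By \eqref{eq:balance}, $\hat\varepsilon_i$ also vanishes on $\Lambda$. Each remaining $q$ satisfies $2p/n\leq|q|<p/2$. Since $\sin(\pi x)\geq 2x$ on $[0,1/2]$, summing the geometric series gives for these $q$
\[
|\chi(q)|\leq\frac{1}{n\sin(\pi|q|/p)}\leq\frac{p}{2n|q|}\leq\frac14 .
\]
The demands are non-negative, so $\sum_i g_i(s)^2\leq n^2$ by \eqref{eq:balance}. Parseval's identity now yields
\[
\frac1p\sum_{t=0}^{p-1}\sum_{i=1}^n\varepsilon_i(t)^2
\;\leq\;16^{-R}\cdot\frac1p\sum_{s=0}^{p-1}\sum_{i=1}^n g_i(s)^2
\;\leq\;16^{-R}n^2\;\leq\;n^{-2}.
\]
Fix $t$ with $\sum_i\varepsilon_i(t)^2\leq n^{-2}$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:small}
\sum_{i=1}^n|\varepsilon_i(t)|\leq n^{-1/2}<1 .
\end{equation}
Let $(C_a)_{a\in\Z_n}$ be the partition that Lemma~\ref{lem:key} provides for this $t$.

\emph{Step 4: matching agents to slots.} For an agent $i$ and a slot $a$, put
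\[
P_{ia}=\sum_{h:\ t+h\equiv a\ (\mathrm{mod}\ n)}\varphi(h)\,g_i(t+h)\ \geq 0 .
\]
By \eqref{eq:balance}, each column of $P$ sums to $n\cdot\frac1n=1$. Row $i$ sums to $1+\varepsilon_i(t)$. For a set $I$ of agents, let $\Gamma(I)$ be the set of slots $a$ with $P_{ia}>0$ for some $i\in I$. By \eqref{eq:small},
\[
|\Gamma(I)|\ \geq\ \sum_{i\in I}\sum_{a}P_{ia}\ =\ |I|+\sum_{i\in I}\varepsilon_i(t)\ >\ |I|-1 .
\]
Hence $|\Gamma(I)|\geq|I|$, and Hall's theorem gives a bijection $i\mapsto a_i$ from agents to slots with $P_{ia_i}>0$. Let $A_i=C_{a_i}$.

\emph{Step 5: fairness.} As $P_{ia_i}>0$, there is $s_i\in\{t,\ldots,t+Rn-1\}$ with $s_i\equiv a_i\pmod n$ and $g_i(s_i)>0$. By Lemma~\ref{lem:key}, $w_{s_i}$ is a $k$-trimming of $A_i$. Consider agents $i\neq j$. Observation~\ref{obs:trim} and \eqref{eq:fav} give $S\subseteq A_i$ and $T\subseteq A_j$ of size at most $k$ with
\[
v_i(A_i\setminus S)\ \geq\ V_i(w_{s_i})\ >\ V_i(w_{s_j})-\delta\ \geq\ v_i(A_j\setminus T)-\delta .
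\]
By the choice of $\delta$, this forces $v_i(A_i\setminus S)\geq v_i(A_j\setminus T)$.
\end{proof}

\section{EF$[k,k]^{\pm}$: general valuations}\label{sec:pm}

Finally, we return to Aleksandrov's proposal that only the envied bundle should change. Since Theorem~\ref{thm:main} holds for all valuations, we may apply it to agents who expect the worst possible items to be added to any bundle.

\begin{theorem}\label{thm:pm}
With any $n\geq 2$ agents and general valuations, an EF$[k,k]^{\pm}$ allocation exists for $k=\min\{2n,\,12\lceil\log_2 n\rceil\}$, and hence for every larger $k$.
\end{theorem}

\begin{proof}
Define $v'_i(B)=\min\{v_i(B\cup S):S\subseteq[m],\ |S|\leq k\}$. By Corollary~\ref{cor:linear} or Theorem~\ref{thm:main}, some allocation $A$ is EF$[k,k]$ for $v'_1,\ldots,v'_n$. For $i\neq j$, let $S\subseteq A_i$ and $T\subseteq A_j$ witness this. Since $A_i=(A_i\setminus S)\cup S$ and $|S|\leq k$, we get
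\[
v_i(A_i)\ \geq\ v'_i(A_i\setminus S)\ \geq\ v'_i(A_j\setminus T)\ =\ v_i((A_j\setminus T)\cup S')
\]
for some $S'\subseteq[m]$ of size at most $k$.
\end{proof}

\section{Discussion}\label{sec:disc}

Our guarantees depend only on how each agent orders the bundles. They also have numerical consequences when every marginal value lies in $[-1,1]$. In Theorem~\ref{thm:main}, each envy is then at most $24\lceil\log_2 n\rceil$. In Theorem~\ref{thm:consensus}, the values of any two bundles then differ by at most $4d+4$ under each of the $d$ valuations, for any number of bundles.

Our results do not conflict with the known failure of Borsuk--Ulam type arguments for envy-free division when $n$ is not a prime power \cite{akdegree}. We never find one fractional allocation that is exactly envy-free. The bundles that we compare are observed in different turns, and they form one allocation only up to the unsettled items. For indivisible items, this error is affordable.

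The logarithm in Theorem~\ref{thm:main} has a single source. Hall's condition needs the total error in \eqref{eq:small} to be below $1$, and each further $n$ turns of averaging reduce our bound on this error by a constant factor.

\section{Conclusion}\label{sec:conc}

For any number $n$ of agents with general valuations, there is a complete allocation in which envy is eliminated by removing $O(\log n)$ items from the two bundles compared. There is also one in which it is eliminated by removing $O(\log n)$ items from the envied bundle and adding $O(\log n)$ items to it. No such bound can be guaranteed together with PO or EFX$^{\pm}$. We do not know whether a constant can replace $O(\log n)$, whether the added items can always be taken from the envious agent's own bundle, or whether these allocations can be computed efficiently.

\end{document}
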